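\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\OF}{\mathsf{F}}
\newcommand{\OG}{\mathsf{G}}
\newcommand{\OH}{\mathsf{H}}
\newcommand{\OJ}{\mathsf{J}}
\newcommand{\ON}{\mathsf{N}}
\newcommand{\OR}{\mathsf{R}}
\newcommand{\OS}{\mathsf{S}}
\newcommand{\OT}{\mathsf{T}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\diagL}{\operatorname{diagL}}
\newcommand{\zero}{\operatorname{Zero}}

\title{Non-Euclidean Operator Splitting:\\
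A Short Convergence Proof via Convex Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorems of Davydov,
Jafarpour, Proskurnikov, and Bullo for operators that are monotone in a weighted
$\ell_1$ or $\ell_\infty$ norm. The theorems cover Peaceman--Rachford,
Douglas--Rachford, and forward-backward splitting, together with the forward
step, proximal point, and Cayley methods. Without strong monotonicity, the
existing proofs invoke the theory of Krasnosel'skii--Mann iterations in Banach
spaces. We replace that theory by one observation: the sequence
$r_m=\lim_k\|x_{k+m}-x_k\|$ is convex, bounded, and starts at zero, so it
vanishes. All step size ranges and contraction factors are retained, and the
proximal point theorem needs fewer hypotheses.
\end{abstract}

\section{Introduction}

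Splitting methods find a zero of a sum of monotone operators by treating the
summands one at a time. Their standard analysis takes place in a Hilbert
space~\cite{LM,RB}. Motivated by neural networks, Davydov, Jafarpour,
Proskurnikov, and Bullo~\cite{DJPB22,DJPB24} showed that the methods also
converge when monotonicity is measured by the logarithmic norm of a weighted
$\ell_1$ or $\ell_\infty$ norm. Their development culminates in a convergence
theorem for Peaceman--Rachford and Douglas--Rachford splitting, which is
Theorem~\ref{thm:main} below.

\textit{Problem description and motivation:} We seek a proof of this theorem,
and of the other theorems of~\cite{DJPB22}, that stays short when all of its
ingredients are written out. The difficulty lies in operators that are monotone
but not strongly monotone. The iteration is then only nonexpansive, and the
usual Hilbert space argument fails because the norm is not strictly convex.

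At this point \cite{DJPB22} cites the estimate of Cominetti, Soto, and
Vaisman~\cite{CSV}, which extends a theorem of Baillon and Bruck~\cite{BB} and
is proved with random walks and special functions. The journal
version~\cite{DJPB24} also cites Ishikawa's theorem~\cite{Ish}, which suffices
for convergence; see also~\cite{EO,HM}. Ishikawa's proof expands a long stretch
of the orbit with geometrically growing coefficients, and then balances the
length of the stretch against an error tolerance
(see~\cite[Lemma~4.2]{Wih} for a recent account). Goebel and Kirk~\cite{GK}
organize this as a two-index inequality proved by induction. Two further
ingredients enter~\cite{DJPB22}. One is a lemma showing that resolvents are
averaged. The other is the existence of resolvents, which is deduced from a
fixed point theorem of~\cite{JDPB}, and in~\cite{DJPB24} from the flow of a
contracting differential equation.

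The closest precursor of our argument concerns a different class of maps. Reich
and Shafrir~\cite{RS} studied the limits $r_m=\lim_k\|x_{k+m}-x_k\|$ along an
orbit of a firmly nonexpansive map, such as a resolvent~\cite{BR}, and proved
that $r_m=mr_1$. Their result was extended to geodesic and weak metric spaces
in~\cite{ALL,GW}, and to firmly nonexpansive sequences, with applications to
averaged maps, in~\cite{DR}. We borrow from this line of work both the limits
$r_m$ and the use of the cross distances $\|\OT(x)-y\|$ and $\|x-\OT(y)\|$,
which also appear in the theory of generalized nonexpansive maps~\cite{Bae}.

\textit{Contributions:} First, we show by a one-line identity that averaged maps
satisfy the midpoint inequality of firmly nonexpansive maps, up to an error that
vanishes along orbits. One application of this inequality makes $(r_m)$ convex,
and convergence follows (Lemma~\ref{lem:key}). No multi-step expansion or choice
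of tolerances is needed. This passage from averagedness to convexity is the main
simplification, and we have not seen it elsewhere.

Second, the same lemma applies directly to resolvents, so we never have to prove
that they are averaged. The proximal point theorem therefore holds in every norm
and without a global Lipschitz condition, as one could also deduce
from~\cite{RS}.

Third, we obtain the existence of resolvents from a classical least-squares
argument. For continuously differentiable operators, the standing assumption
of~\cite{DJPB22}, the whole proof uses only calculus, compactness, and Banach's
contraction principle. Smoothing then covers locally Lipschitz operators.

\section{Preliminaries}

\subsection{Notation}
Throughout, $\|\cdot\|$ denotes a norm on $\real^n$ and the matrix norm it
induces. Operators map $\real^n$ to itself, and juxtaposition denotes
composition. We write $\zero(\OF)$ for the zero set of $\OF$ and $\Lip(\OF)$ for
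its least Lipschitz constant. An operator $\ON$ is \emph{nonexpansive} if
$\Lip(\ON)\le1$. In that case $(1-\theta)\Id+\theta\ON$ is called
\emph{averaged} for each $\theta\in{]0,1[}$.

\subsection{Norms and Logarithmic Norms}
By a \emph{weighted norm} we mean one of
$\|x\|_{1,[\eta]}=\sum_i\eta_i|x_i|$ and
$\|x\|_{\infty,[\eta]^{-1}}=\max_i|x_i|/\eta_i$, where all $\eta_i>0$. The
induced norms are
\[
\|A\|_{\infty,[\eta]^{-1}}=\max_i\sum_j\frac{\eta_j}{\eta_i}|a_{ij}|,
\qquad \|A\|_{1,[\eta]}=\|A^\top\|_{\infty,[\eta]^{-1}}.
\]
For any norm, the \emph{logarithmic norm} is
$\mu(A)=\lim_{h\to0^+}(\|I_n+hA\|-1)/h$. As a finite pointwise limit of convex
functions, $\mu$ is convex and hence continuous. The next two inequalities are
known~\cite{DH,JDPB}; we include their proofs.

\begin{lemma}[Matrix estimates]\label{lem:matrix}
Let $\mu(-A)\le-c$ and $\alpha>0$.
\begin{enumerate}
\item\label{mat:back} For all $u\in\real^n$,
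$\|(I_n+\alpha A)u\|\ge(1+\alpha c)\|u\|$.
\item\label{mat:fwd} If the norm is weighted and $\alpha a_{ii}\le1$ for all
$i$, then $\|I_n-\alpha A\|\le1-\alpha c$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $h>0$ we have
$I_n+\alpha A=(1+\frac{\alpha}{h})I_n-\frac{\alpha}{h}(I_n-hA)$, so
\[
\|(I_n+\alpha A)u\|\ge\Big(1-\alpha\,\frac{\|I_n-hA\|-1}{h}\Big)\|u\|.
\]
Letting $h\to0^+$ gives~\ref{mat:back}. In~\ref{mat:fwd}, the diagonal of
$I_n-hA$ is nonnegative for $0\le h\le\alpha$, so
\[
\|I_n-hA\|_{\infty,[\eta]^{-1}}
=1+h\max_i\Big(-a_{ii}+\sum_{j\ne i}\frac{\eta_j}{\eta_i}|a_{ij}|\Big).
\]
The slope in $h$ is $\mu(-A)$ by definition; now take $h=\alpha$. For the
weighted $\ell_1$ norm, use columns in place of rows.
\end{proof}

\subsection{Convergence of Fixed Point Iterations}

\begin{definition}[Midpoint inequality]
An operator $\OT$ satisfies the \emph{midpoint inequality} with constant
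$\gamma\ge0$ if, for all $x,y\in\real^n$, the vectors $u=x-y$ and
$v=\OT(x)-\OT(y)$ obey
\begin{equation}\label{eq:mid}
(2+\gamma)\|v\|\le\|u+v\|+\gamma\|u\|.
\end{equation}
\end{definition}

\begin{lemma}[Convergence from the midpoint inequality]\label{lem:key}
In any norm on $\real^n$:
\begin{enumerate}
\item\label{key:avg} Every averaged operator satisfies the midpoint inequality.
\item\label{key:conv} If $\OT$ satisfies the midpoint inequality and has a fixed
point, then $x_{k+1}=\OT(x_k)$ converges to a fixed point of $\OT$ from every
$x_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{key:avg} Let $\OT=(1-\theta)\Id+\theta\ON$, and put
$\gamma=\theta/(1-\theta)$ and $w=\ON(x)-\ON(y)$. Then $\|w\|\le\|u\|$, and
$v=(1-\theta)u+\theta w$ rearranges to
\[
(2+\gamma)v=(u+v)+\gamma w.
\]
Taking norms gives~\eqref{eq:mid}.

\ref{key:conv} Since $\|u+v\|\le\|u\|+\|v\|$, inequality~\eqref{eq:mid} makes
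$\OT$ nonexpansive. Hence the orbit is bounded, and
$d_{k,m}:=\|x_{k+m}-x_k\|$ is nonincreasing in $k$, with a limit $r_m$. For
$m\ge1$, take $x=x_{k+m}$ and $y=x_k$ in~\eqref{eq:mid}. Then
$u+v=(x_{k+m+1}-x_k)+(x_{k+m}-x_{k+1})$, so
\begin{equation}\label{eq:lags}
(2+\gamma)\,d_{k+1,m}\le d_{k,m+1}+d_{k+1,m-1}+\gamma\,d_{k,m}.
\end{equation}
Letting $k\to\infty$ yields
\[
2r_m\le r_{m+1}+r_{m-1}.
\]
Thus $(r_m)$ is convex with $r_0=0$, and so $r_m\ge mr_1$. Since $(r_m)$ is
bounded, $r_1=0$; that is, $\OT(x_k)-x_k\to0$. A cluster point $\bar x$ of the
orbit is therefore fixed by $\OT$. The sequence $\|x_k-\bar x\|$ is then
nonincreasing and has a subsequence tending to zero, so $x_k\to\bar x$.
\end{proof}

\begin{remark}[Comparison to the Euclidean case]
In a Euclidean norm, an operator $\frac12(\Id+\ON)$ with $\ON$ nonexpansive is
firmly nonexpansive and satisfies~\eqref{eq:mid} with $\gamma=0$. This fails in
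$\ell_\infty$: for $\ON(s,t)=(-s,s)$ and $u=(3,1)$ we get $v=(0,2)$ and
$2\|v\|=4>3=\|u+v\|$. The correction $\gamma(\|u\|-\|v\|)$ in~\eqref{eq:mid}
accounts for this failure, and it disappears in the limit along an orbit.
\end{remark}

Nothing below depends on the next proposition. It shows that summing
\eqref{eq:lags}, instead of passing to the limit, recovers the order
$1/\sqrt{k}$ of~\cite{BB,CSV}, although with a worse constant. A recurrence
resembling~\eqref{eq:lags}, for majorants of the distances, is recorded
in~\cite[Proposition~6]{CSV}.

\begin{proposition}[Residual estimate]\label{prop:rate}
In Lemma~\ref{lem:key}\ref{key:conv}, let $x^*$ be a fixed point and
$D=2\|x_0-x^*\|$. Then $\|x_K-x_{K-1}\|\le D\sqrt{(4+2\gamma)/K}$ for all
$K\ge1$.
\end{proposition}

\begin{proof}
Put $s_m=\sum_{k=0}^{K-1}d_{k,m}$ and $b=1+\gamma/2$. Since
$0\le d_{k+1,m}\le d_{k,m}\le D$, the shifted sum $\sum_{k=0}^{K-1}d_{k+1,m}$
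lies in $[s_m-D,s_m]$. Summing~\eqref{eq:lags} thus gives
$2s_m\le s_{m+1}+s_{m-1}+2bD$. So $s_m+bDm(m-1)$ is convex in $m$ and vanishes
at $m=0$, whence, for $m\ge1$,
\[
mK\,d_{K-1,1}\le ms_1\le s_m+bDm(m-1)\le KD+bDm(m-1).
\]
Divide by $mK$ and take $m=\lceil\sqrt{K/b}\,\rceil$.
\end{proof}

\section{Non-Euclidean Monotone Operators}

\subsection{Definitions}

\begin{definition}[Monotone operators~\cite{DJPB22} and admissible steps]
Let $c\ge0$. A locally Lipschitz operator $\OF$ is \emph{$c$-monotone} if its
Jacobian satisfies $\mu(-D\OF(x))\le-c$ for almost every $x$. \emph{Monotone}
means $0$-monotone. Put
\[
\diagL(\OF)=\operatorname*{ess\,sup}_{x\in\real^n}\ \max_i\,(D\OF(x))_{ii}.
\]
A step size $\alpha>0$ is \emph{admissible} for $\OF$ if the norm is weighted
and $\alpha\diagL(\OF)\le1$.
\end{definition}

If $\OF$ is continuously differentiable, these bounds on $D\OF(x)$ hold at every
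$x$. If $\OF$ is monotone and globally Lipschitz in a weighted norm, the
admissible steps form the range ${]0,1/\diagL(\OF)]}$ used in~\cite{DJPB22},
with no upper restriction when $\diagL(\OF)=0$.

\subsection{Resolvents and Reflected Resolvents}
For $\alpha>0$, the \emph{forward step}, \emph{resolvent}, and \emph{reflected
resolvent} of $\OF$ are
\[
\OS_{\alpha\OF}=\Id-\alpha\OF,\qquad
\OJ_{\alpha\OF}=(\Id+\alpha\OF)^{-1},\qquad
\OR_{\alpha\OF}=2\OJ_{\alpha\OF}-\Id .
\]

\begin{theorem}[Existence and Lipschitz bounds]\label{thm:res}
Let $\OF$ be $c$-monotone and $\alpha>0$.
\begin{enumerate}
\item\label{res:J} The operator $\Id+\alpha\OF$ is a bijection of $\real^n$,
$\Lip(\OJ_{\alpha\OF})\le1/(1+\alpha c)$, and
$\OR_{\alpha\OF}=\OS_{\alpha\OF}\OJ_{\alpha\OF}$.
\item\label{res:SR} If $\alpha$ is admissible for $\OF$, then
$\Lip(\OS_{\alpha\OF})\le1-\alpha c$ and
$\Lip(\OR_{\alpha\OF})\le(1-\alpha c)/(1+\alpha c)$.
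\end{enumerate}
\end{theorem}

\begin{proof}
Put $\OH=\Id+\alpha\OF$. Let $\mathcal K$ be the closed convex set of matrices
$A$ with $\mu(-A)\le-c$ and $\max_ia_{ii}\le\diagL(\OF)$.

Suppose first that $\OF$ is continuously differentiable. Then
$\OF(x)-\OF(y)=A(x-y)$ with $A=\int_0^1D\OF(y+t(x-y))\,dt\in\mathcal K$. So
Lemma~\ref{lem:matrix} gives the bound on $\OS_{\alpha\OF}$ for admissible
$\alpha$, and for every $\alpha>0$ it gives
\begin{equation}\label{eq:expand}
\|\OH(x)-\OH(y)\|\ge(1+\alpha c)\|x-y\|.
\end{equation}
To see that $\OH$ is onto, fix $z$. By~\eqref{eq:expand}, the squared Euclidean
distance $\|\OH(x)-z\|_2^2$ tends to infinity with $\|x\|$, so it has a
minimizer $x$. There $D\OH(x)^\top(\OH(x)-z)=0$. The matrix $D\OH(x)$ is
invertible by Lemma~\ref{lem:matrix}\ref{mat:back}, so $\OH(x)=z$.

If $\OF$ is only locally Lipschitz, let
$\OF_\varepsilon=\rho_\varepsilon*\OF$, where $\rho_\varepsilon$ is a smooth
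probability density supported in the ball of radius $\varepsilon$ about $0$.
Then $D\OF_\varepsilon=\rho_\varepsilon*D\OF$ takes values in $\mathcal K$, and
$\OF_\varepsilon\to\OF$ locally uniformly as $\varepsilon\to0$. The bound on
$\OS_{\alpha\OF}$ and inequality~\eqref{eq:expand} pass to the limit. The
solutions of $x_\varepsilon+\alpha\OF_\varepsilon(x_\varepsilon)=z$ satisfy
$\|x_\varepsilon\|\le\|z-\alpha\OF_\varepsilon(0)\|$ by~\eqref{eq:expand}. They
thus have a cluster point $x$, and $\OH(x)=z$.

In both cases $\OH$ is a bijection, and~\eqref{eq:expand} is the bound on
$\OJ_{\alpha\OF}$. Finally,
$\OR_{\alpha\OF}=(2\Id-\OH)\OJ_{\alpha\OF}=\OS_{\alpha\OF}\OJ_{\alpha\OF}$,
which gives the bound on $\OR_{\alpha\OF}$.
\end{proof}

\section{Finding Zeros of a Monotone Operator}

The fixed points of each of $\OS_{\alpha\OF}$, $\OJ_{\alpha\OF}$, and
$\OR_{\alpha\OF}$ are exactly the zeros of $\OF$. We say that $(x_k)$
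\emph{converges to $x^*$ with factor} $q<1$ if
$\|x_{k+1}-x^*\|\le q\|x_k-x^*\|$ at every step. Each factor below decreases
with $\alpha$, so when the step must be admissible, the largest admissible step
gives the best factor. Initial points are arbitrary.

\begin{algo}[Forward step method]
Iterate $x_{k+1}=\OS_{\alpha\OF}(x_k)$.
\end{algo}

\begin{theorem}[Convergence of the forward step method]\label{thm:fwd}
Let $\OF$ be $c$-monotone and $\alpha$ admissible for $\OF$.
\begin{enumerate}
\item If $c>0$, the iterates converge to the unique zero of $\OF$ with factor
$1-\alpha c$.
\item If $\zero(\OF)\ne\emptyset$ and $\alpha\diagL(\OF)<1$, they converge to a
zero of $\OF$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:res}\ref{res:SR} and Banach's principle give (i). For (ii),
choose $\theta\in{]0,1[}$ with $\alpha\diagL(\OF)\le\theta$. Then
$\alpha/\theta$ is admissible, so
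$\OS_{\alpha\OF}=(1-\theta)\Id+\theta\,\OS_{(\alpha/\theta)\OF}$ is averaged and
Lemma~\ref{lem:key} applies.
\end{proof}

\begin{algo}[Proximal point method]
Iterate $x_{k+1}=\OJ_{\alpha\OF}(x_k)$.
\end{algo}

\begin{theorem}[Convergence of the proximal point method]\label{thm:prox}
Let $\OF$ be $c$-monotone in an arbitrary norm, and let $\alpha>0$.
\begin{enumerate}
\item If $c>0$, the iterates converge to the unique zero of $\OF$ with factor
$1/(1+\alpha c)$.
\item If $\zero(\OF)\ne\emptyset$, they converge to a zero of $\OF$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:res}\ref{res:J} and Banach's principle give (i). For (ii), let
$p=\OJ_{\alpha\OF}(x)$ and $q=\OJ_{\alpha\OF}(y)$, so that $x=p+\alpha\OF(p)$
and $y=q+\alpha\OF(q)$. With $u=x-y$ and $v=p-q$,
inequality~\eqref{eq:expand} at step size $\alpha/2$ gives
\[
\|u+v\|=2\big\|(p+\tfrac{\alpha}{2}\OF(p))-(q+\tfrac{\alpha}{2}\OF(q))\big\|
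\ge2\|v\|.
\]
This is~\eqref{eq:mid} with $\gamma=0$, so Lemma~\ref{lem:key}\ref{key:conv}
applies.
\end{proof}

\begin{algo}[Cayley method]
Iterate $x_{k+1}=\OR_{\alpha\OF}(x_k)$.
\end{algo}

\begin{theorem}[Convergence of the Cayley method]\label{thm:cayley}
Let $\OF$ be $c$-monotone.
\begin{enumerate}
\item If $c>0$ and $\alpha$ is admissible for $\OF$, the iterates converge to
the unique zero of $\OF$ with factor $(1-\alpha c)/(1+\alpha c)$.
\item If $\zero(\OF)\ne\emptyset$, the iteration
$x_{k+1}=\frac12(x_k+\OR_{\alpha\OF}(x_k))$ converges to a zero of $\OF$ for
every $\alpha>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:res}\ref{res:SR} and Banach's principle give (i). The iteration
in (ii) is the proximal point method.
\end{proof}

\section{Finding Zeros of a Sum of Monotone Operators}

In this section $\OF$ is $c$-monotone and $\OG$ is monotone in the same weighted
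norm. The equation $(\OF+\OG)(x)=0$ can be written as
$x+\alpha\OG(x)=x-\alpha\OF(x)$, and it is symmetric in $\OF$ and $\OG$. Hence
\begin{equation}\label{eq:zeros}
x\in\zero(\OF+\OG)
\iff x=\OJ_{\alpha\OG}\OS_{\alpha\OF}(x)
\iff x=\OJ_{\alpha\OF}\OS_{\alpha\OG}(x).
\end{equation}
This equivalence and the algebraic reformulations of the algorithms below are
classical~\cite{LM,RB}.

\begin{algo}[Forward-backward splitting]
Iterate $x_{k+1}=\OJ_{\alpha\OG}\OS_{\alpha\OF}(x_k)$. The averaged variant is
$x_{k+1}=\frac12\big(x_k+\OJ_{\alpha\OG}\OS_{\alpha\OF}(x_k)\big)$.
\end{algo}

\begin{theorem}[Convergence of forward-backward splitting]\label{thm:fb}
Let $\alpha$ be admissible for $\OF$.
\begin{enumerate}
\item If $c>0$, the iterates converge to the unique zero of $\OF+\OG$ with
factor $1-\alpha c$.
\item If $\zero(\OF+\OG)\ne\emptyset$, the averaged variant converges to a zero
of $\OF+\OG$.
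\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:res}, $\Lip(\OJ_{\alpha\OG}\OS_{\alpha\OF})\le1-\alpha c$.
In view of~\eqref{eq:zeros}, Banach's principle gives (i) and
Lemma~\ref{lem:key} gives (ii).
\end{proof}

\begin{algo}[Peaceman--Rachford and Douglas--Rachford splitting]
Given $z_0$, both methods compute, for $k\ge0$,
\[
x_{k+1/2}=\OJ_{\alpha\OG}(z_k),\qquad
z_{k+1/2}=2x_{k+1/2}-z_k,\qquad
x_{k+1}=\OJ_{\alpha\OF}(z_{k+1/2}).
\]
They differ in the last update:
\begin{align*}
z_{k+1}&=2x_{k+1}-z_{k+1/2} &&\text{(Peaceman--Rachford)},\\
z_{k+1}&=z_k+x_{k+1}-x_{k+1/2} &&\text{(Douglas--Rachford)}.
\end{align*}
\end{algo}

\begin{theorem}[Convergence of Peaceman--Rachford and Douglas--Rachford
splitting]\label{thm:main}
Let $\OF$ be $c$-monotone and $\OG$ monotone in the same weighted $\ell_1$ or
$\ell_\infty$ norm. Let $\alpha>0$ satisfy $\alpha\diagL(\OF)\le1$ and
$\alpha\diagL(\OG)\le1$.
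\begin{enumerate}
\item\label{main:PR} If $c>0$, the Peaceman--Rachford iterates $x_k$ converge to
the unique zero $x^*$ of $\OF+\OG$, and
\[
\|x_{k+1}-x^*\|\le\frac{1-\alpha c}{1+\alpha c}\,\|x_k-x^*\|
\]
for all $k\ge1$. The estimate also holds for $k=0$ if the method is started from
a point $x_0$ by setting $z_0=\OS_{\alpha\OF}(x_0)$.
\item\label{main:DR} If $\zero(\OF+\OG)\ne\emptyset$, the Douglas--Rachford
iterates $x_k$ converge to a zero of $\OF+\OG$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\OR_{\alpha\OG}=\OS_{\alpha\OG}\OJ_{\alpha\OG}$, both methods satisfy
\begin{equation}\label{eq:xfromz}
x_{k+1}=\OJ_{\alpha\OF}\OS_{\alpha\OG}\OJ_{\alpha\OG}(z_k).
\end{equation}

\ref{main:PR} The zero $x^*$ exists and is unique by Theorem~\ref{thm:fb}. From
$z_{k+1/2}=x_{k+1}+\alpha\OF(x_{k+1})$ we get
$z_{k+1}=\OS_{\alpha\OF}(x_{k+1})$. So, for the stated values of $k$,
\[
x_{k+1}=(\OJ_{\alpha\OF}\OS_{\alpha\OG})(\OJ_{\alpha\OG}\OS_{\alpha\OF})(x_k).
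\]
Both operators in parentheses fix $x^*$ by~\eqref{eq:zeros}. By
Theorem~\ref{thm:res}, their Lipschitz constants are at most $1/(1+\alpha c)$
and $1-\alpha c$, respectively.

\ref{main:DR} We have
$\OR_{\alpha\OF}\OR_{\alpha\OG}(z_k)=2x_{k+1}-2x_{k+1/2}+z_k$. Hence
$z_{k+1}=\OT(z_k)$, where
\[
\OT=\tfrac12(\Id+\OR_{\alpha\OF}\OR_{\alpha\OG})
=\Id+(\OJ_{\alpha\OF}\OS_{\alpha\OG}-\Id)\,\OJ_{\alpha\OG}.
\]
By the first expression and Theorem~\ref{thm:res}, $\OT$ is averaged. By the
second and~\eqref{eq:zeros}, $\OT(z)=z$ exactly when
$\OJ_{\alpha\OG}(z)\in\zero(\OF+\OG)$. Such a $z$ exists because
$\OJ_{\alpha\OG}$ is onto. By Lemma~\ref{lem:key}, $z_k$ converges to a fixed
point $\bar z$ of $\OT$. Then $\bar x=\OJ_{\alpha\OG}(\bar z)$ is a zero of
$\OF+\OG$, and~\eqref{eq:xfromz} gives
$x_{k+1}\to\OJ_{\alpha\OF}\OS_{\alpha\OG}(\bar x)=\bar x$.
\end{proof}

\begin{remark}[The index $k=0$]
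The estimate in~\ref{main:PR} is stated in~\cite{DJPB22} for all $k\ge0$, but
the algorithm neither defines nor uses $x_0$. Our convention ties $x_0$ to $z_0$
by the relation that holds at every later index. Some such tie is necessary. For
$n=1$, $\OF=\Id$, $\OG=0$, $\alpha=1/2$, and $z_0=1$, we have $x^*=0$ and
$x_1=2/3$, so the unrelated choice $x_0=0$ would violate the estimate.
\end{remark}

\section{Conclusion}

The convergence theorems of~\cite{DJPB22} follow from two matrix estimates, a
least-squares argument, and Lemma~\ref{lem:key}. The $\ell_1$ or $\ell_\infty$
structure is used only to bound the forward step in
Lemma~\ref{lem:matrix}\ref{mat:fwd}. Strong monotonicity leads to a contraction,
and every remaining case reduces to the fact that a bounded, nonnegative, convex
sequence starting at zero vanishes.

\end{document}
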